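# On the Aubin property and local uniqueness in symmetric variational systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a prox-regular, subdifferentially continuous function on a Hilbert space, and suppose that $S=(\partial f)^{-1}$ has the Aubin property around a reference point. We prove that either $S$ is locally single-valued, or at every small scale $r$ some tilt of size at most $r$ has two nearby stationary points at distance of order $r$. In $\mathbb R^m$ it follows that $S$ has a single-valued Lipschitzian localization at all nearby points of its graph outside a closed set of dimension less than $m$. At a local minimizer which is an isolated stationary point, the Aubin property always gives such a localization. This proves a conjecture of Drusvyatskiy, Mordukhovich and Nghia for isolated stationary points. For finite-dimensional variational systems with a symmetric Jacobian and an arbitrary smooth parameterization, we obtain a test for such a localization in terms of graphical derivatives and directional limiting coderivatives. No polyhedrality, cone reducibility, definability or semismoothness is assumed.

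## Problem formulation

We study the solution map of a parameterized variational system,

$$S_H(p):=\{x\mid 0\in H(p,x)+\partial f(x)\},\tag{1}$$

near a reference point $(\bar p,\bar x)$. The model case is $\partial f=N_\Gamma$ with an arbitrary closed convex set $\Gamma$.

Coderivative criteria establish the Aubin property of $S_H$. In post-optimal analysis and in the implicit programming approach to MPECs one usually wants more, namely a Lipschitzian implicit *function*. Gfrerer and Outrata close [GO16b] by proposing to test this stronger property with graphical derivatives and directional coderivatives. To do so, one has to know how uniqueness can fail once the Aubin property holds. We treat two cases.

1) *Tilt-perturbed systems.* Here $H(p,x)=-p$, so the solution map is
$$S:=(\partial f)^{-1}.\tag{2}$$
For $f=g+\delta_\Gamma$ this is the variational inequality $p\in\nabla g(x)+N_\Gamma(x)$.

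2) *Symmetric systems with a general parameterization.* Here $H:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuously differentiable and $\nabla_xH(\bar p,\bar x)$ is symmetric. The matrix $\nabla_pH(\bar p,\bar x)$ need not be surjective.

The paper is divided as follows:

(i) Tools and the standing assumption;
(ii) Stability notions;
(iii) Existing results;
(iv) Separation of solutions under the Aubin property;
(v) Local minimizers;
(vi) Testing single-valuedness under general parameterizations;
(vii) Conclusion.

## Ad (i) Tools and the standing assumption

Let $X$ be a real Hilbert space, $f:X\to\mathbb R\cup\{\infty\}$ a lower semicontinuous function, and $\partial f$ its limiting subdifferential. We write $\mathbb B(x,r)$ for closed balls. In parts (i)–(v), $S$ is the map (2), $(\bar p,\bar x)\in\operatorname{gph}S$, and we assume the following.

**(P)** There are $\rho>0$ and closed balls $V,U$ centered at $\bar p,\bar x$ such that, with $G:=\operatorname{gph}S\cap(V\times U)$,

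$$f(z)\ge f(x)+\langle p,z-x\rangle-\tfrac\rho2\|z-x\|^2\quad\text{for all }(p,x)\in G,\ z\in U.\tag{3}$$

Assumption (P) holds when $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar p$ [PR96]. In particular, it holds for $g+\delta_\Gamma$ with $\Gamma$ closed convex and $\nabla g$ locally Lipschitzian.

Suppose that $(p_k,x_k)\in G$ converges to $(p,x)$ with $x\in\operatorname{int}U$. Lower semicontinuity and (3), applied with $z=\bar x$ and $z=x$, give $f(x_k)\to f(x)<\infty$. Passing to the limit in (3) then gives $p\in\partial f(x)$. After shrinking $U$, we may therefore assume that $G$ is closed and that the *stationary value*

$$\varphi(p,x):=f(x)-\langle p,x\rangle$$

is continuous on $G$.

**Lemma 1.** For $(p,x),(q,y)\in G$,

$$|\varphi(q,y)-\varphi(p,x)+\langle q-p,x\rangle|\le\|q-p\|\,\|y-x\|+\tfrac\rho2\|y-x\|^2.\tag{4}$$

In particular, for $(p,x),(p,x')\in G$,

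$$|\varphi(p,x)-\varphi(p,x')|\le\tfrac\rho2\|x-x'\|^2.\tag{5}$$

*Proof.* Apply (3) at $(p,x)$ with $z=y$, and at $(q,y)$ with $z=x$. This gives
$$-\langle q-p,y\rangle-\tfrac\rho2\|y-x\|^2\le\varphi(q,y)-\varphi(p,x)\le-\langle q-p,x\rangle+\tfrac\rho2\|y-x\|^2.\qquad\square$$

The next lemma is a standard use of Ekeland's principle, cf. [I00].

**Lemma 2.** Let $(Y,d)$ be a complete metric space, $e:Y\to\mathbb R$ continuous, $e(y_0)>0$ and $r>0$. Assume that for every $y$ with $d(y,y_0)<r$ and $e(y)>0$ there are points $y_t$, for small $t>0$, such that

$$d(y_t,y)\le t,\qquad e(y_t)\ge e(y)+t\sqrt{2e(y)/\rho}-o(t).$$

Then $\sup\{e(y)\mid d(y,y_0)\le r\}\ge r^2/(2\rho)$.

*Proof.* Put $\psi:=\sqrt{2\rho\max\{e,0\}}$. The assumption gives $\psi(y_t)\ge\psi(y)+t-o(t)$.

Suppose that $\psi\le\theta r$ on the closed ball, with $0<\theta<1$. Ekeland's principle yields a point $y$ of the ball such that
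$$\psi(y)\ge\psi(y_0)+\theta d(y,y_0),\qquad \psi(y')\le\psi(y)+\theta d(y',y)\ \text{ for all $y'$ in the ball.}$$
The first inequality implies $e(y)>0$ and $d(y,y_0)<r$. The second then fails for $y'=y_t$ with $t$ small. $\square$

In finite dimensions we use the following constructions for a multifunction $T$ and a point $\bar z\in\operatorname{gph}T$.

- The *graphical derivative* $DT(\bar z)$ has as its graph the set of all limits of $(z_k-\bar z)/t_k$ with $z_k\in\operatorname{gph}T$ and $t_k\searrow0$.
- $T$ is *proto-differentiable* at $\bar z$ if each such limit is attained along every sequence $t_k\searrow0$.
- The *directional limiting coderivative* $D^*T(\bar z;h)(b)$ consists of all $x^*$ such that $(x^*,-b)$ is a limit of regular normals to $\operatorname{gph}T$ at points $\bar z+t_kh_k$, where $t_k\searrow 0$ and $h_k\to h$.

## Ad (ii) Stability notions

1) $S$ has a *single-valued Lipschitzian localization* around $(\bar p,\bar x)$ if, near this point, its graph is the graph of a Lipschitzian function defined on a neighborhood of $\bar p$.

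2) $S$ has the *Aubin property* around $(\bar p,\bar x)$ with constant $\kappa>0$ if, after shrinking $U$ and $V$,
$$S(p)\cap U\subset S(q)+\mathbb B(0,\kappa\|p-q\|)\quad\text{for all }p,q\in V.\tag{6}$$

3) $S$ is *isolatedly calm* at $(\bar p,\bar x)$ if $\|x-\bar x\|\le C\|p-\bar p\|$ for some $C$ and all $(p,x)\in\operatorname{gph}S$ near $(\bar p,\bar x)$.

Property 1) implies 2) and 3). Under 2), property 1) fails exactly when every neighborhood of $(\bar p,\bar x)$ contains two points $(p,x)\ne(p,x')$ of the graph.

We also need a pointwise notion. A point $(p,x)\in\operatorname{gph}S$ is *$\kappa$-regular* if for every $q$ near $p$ there is $y\in S(q)$ with $\|y-x\|\le\kappa\|q-p\|$. Under (6), all points of the graph near $(\bar p,\bar x)$ are $\kappa$-regular. Distances between pairs are measured by

$$d\big((p,x),(q,y)\big):=\max\{\|p-q\|,\ \|x-y\|/\kappa\}.$$

## Ad (iii) Existing results

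1) *Structured sets.* Under canonical perturbations, the Aubin property implies a single-valued Lipschitzian localization when $\Gamma$ is polyhedral [DR96]. The same was shown for KKT systems of semidefinite programs at local minimizers [CCSZ24], and then for all $C^2$-cone reducible convex sets [MS25]. The implication fails for general gradients [KK02] and for general convex sets [MS25].

2) *Local minimizers.* Let $f$ be prox-regular and subdifferentially continuous at a local minimizer $\bar x\in\mathbb R^m$ for $0$. Then $\bar x$ is tilt-stable if and only if $S$ has a single-valued Lipschitzian localization around $(0,\bar x)$ [DL13]. It is conjectured in [DMN14] that the Aubin property suffices. For definable prox-regular functions, a criterion for passing from the one property to the other is given in [OM26].

3) *General parameterizations.* Consider (1) in finite dimensions, with $H$ continuously differentiable and $\operatorname{gph}\partial f$ locally closed. Put
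$$A:=\nabla_xH(\bar p,\bar x),\quad B:=\nabla_pH(\bar p,\bar x),\quad T(x):=H(\bar p,\bar x)+A(x-\bar x)+\partial f(x).\tag{7}$$
The criterion of [GO16a], [GO16b, Theorem 3] then takes the following form.

**Theorem A.** Assume that

- the inclusion $-Bv\in DT(\bar x,0)(u)$ has a solution $u$ for every $v\in\mathbb R^n$;
- for every nonzero pair $(v,u)$ satisfying this inclusion,
$$0\in D^*T\big((\bar x,0);(u,-Bv)\big)(b)\ \Rightarrow\ b=0.\tag{8}$$

Then $S_H$ has the Aubin property around $(\bar p,\bar x)$.

**Discussion.** The proof in [MS25] uses degree theory for open *discrete* maps. Discreteness comes from Fusek's theorem [F01], which requires directional differentiability. A general convex set does not provide this, and discreteness without it is a delicate matter, see the discussion of Lipschitz quotients in [BJLPS99].

Our argument needs neither discreteness nor degree. By (4), which is a form of the classical envelope formula, the difference of the stationary values at two solutions $x,x'$ has derivative $x'-x$ with respect to the tilt. This difference can therefore be increased as long as both solutions can be continued, and the Aubin property says that they can. The same difference is familiar in symplectic topology, where its critical points are the double points of a Lagrangian immersion.

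## Ad (iv) Separation of solutions under the Aubin property

**Proposition 1.** Let $(p,x),(p,x')\in G$ with $x\ne x'$, and let $r>0$. Assume that every point of $\operatorname{gph}S$ within distance $r$ of one of these two points belongs to $G$ and is $\kappa$-regular.

Then for every $\theta<1$ there are $(q,y),(q,y')\in G$, within distance $r$ of $(p,x)$ and $(p,x')$ respectively, such that
$$\|y-y'\|\ge\theta r/\rho.$$

*Proof.* Let $Y$ be the set of triples $(q,y,y')$ with $(q,y),(q,y')\in G$. Equip it with the maximum of the two distances. Then $Y$ is complete, and
$$e(q,y,y'):=\varphi(q,y)-\varphi(q,y')$$
is continuous.

Take a triple with $y\neq y'$ at distance less than $r$ from $(p,x,x')$, and put
$$q_t:=q-t\,\frac{y-y'}{\|y-y'\|}.$$
For small $t>0$, $\kappa$-regularity gives $y_t,y_t'\in S(q_t)$ within $\kappa t$ of $y,y'$. The new triple lies in $Y$, at distance at most $t$ from the old one. Applying (4) twice, we obtain

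$$e(q_t,y_t,y'_t)=e(q,y,y')+t\|y-y'\|+O(t^2).\tag{9}$$

By (5), wherever $e>0$ we have

$$\|y-y'\|\ge\sqrt{2e(q,y,y')/\rho}.\tag{10}$$

Order $x,x'$ so that $e(p,x,x')\ge0$. One step (9), of arbitrarily small length $\tau$, leads to a triple with $e>0$. By (9) and (10), Lemma 2 applies at that triple with radius $r-\tau$. Letting $\tau\to0$, we see that the supremum of $e$ within distance $r$ of $(p,x,x')$ is at least $r^2/(2\rho)$. The assertion now follows from (10). $\square$

The separation reached does not depend on how close $x$ and $x'$ were. This produces a gap. Define

$$\omega(r):=\sup\big\{\|x-x'\|\ \big|\ x,x'\in S(p)\cap\mathbb B(\bar x,\kappa r),\ \|p-\bar p\|\le r\big\}.$$

**Theorem 1.** Assume that

- (P) holds;
- $S$ has the Aubin property around $(\bar p,\bar x)$ with constant $\kappa$.

Then either $S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$, or
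$$\omega(r)\ge r/\rho\quad\text{for all sufficiently small }r>0.$$

*Proof.* Let $r$ be so small that the $d$-ball of radius $r$ around $(\bar p,\bar x)$ lies in the interior of $V\times U$. Suppose that the first alternative fails. Then for each $\varepsilon\in(0,r)$ there are points $(p,x)\ne(p,x')$ of $G$ within distance $\varepsilon$ of $(\bar p,\bar x)$. Proposition 1 with radius $r-\varepsilon$ gives $\omega(r)\ge(r-\varepsilon)/\rho$. Let $\varepsilon\to0$. $\square$

**Corollary 1.** Let $X=\mathbb R^m$ and let (P) hold. Then $S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$ if and only if

- $S$ has the Aubin property around $(\bar p,\bar x)$;
- for some sequence $t_k\searrow0$, the outer limit of the sets $(\operatorname{gph}S-(\bar p,\bar x))/t_k$ is the graph of a single-valued map.

The second condition holds in particular when $DS(\bar p,\bar x)$ is single-valued.

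*Proof.* Necessity follows from the Arzelà–Ascoli theorem, applied to the difference quotients of the localization. In the second alternative of Theorem 1, every such outer limit contains points $(v,u),(v,u')$ with $\|u-u'\|\ge1/\rho$. This proves sufficiency. $\square$

The step (9) also gives a maximum principle, by which uniqueness passes from the boundary of a parameter region to its interior.

**Corollary 2.** Let $f=g+\delta_\Gamma$ with $g\in C^2(\mathbb R^m)$ and $\Gamma$ nonempty, compact and convex. Let $\Omega\subset\mathbb R^m$ be open and bounded. Assume that

- $S$ has the Aubin property around every $(p,x)\in\operatorname{gph}S$ with $p\in\Omega$;
- $S(p)$ is a singleton for every $p$ on the boundary of $\Omega$.

Then $S(p)$ is a singleton for every $p\in\Omega$.

*Proof.* The values of $S$ are nonempty, and (3) holds globally for a suitable $\rho$. The triples $(q,y,y')$ with $q\in\operatorname{cl}\Omega$ and $y,y'\in S(q)$ form a compact set. On it, $e$ changes sign when $y$ and $y'$ are exchanged. If some triple has $y\ne y'$, then $e$ therefore attains its maximum at such a triple. There $q\in\Omega$, and (9) contradicts maximality. $\square$

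We next show that the conclusion of [DR96] holds for every $f$ satisfying (P), outside a small closed set.

**Theorem 2.** Let $X=\mathbb R^m$ and let the assumptions of Theorem 1 hold. Then there are closed balls $V',U'$ centered at $\bar p,\bar x$ with the following properties.

- The set $\Sigma$ of points of $\operatorname{gph}S\cap(V'\times U')$ around which $S$ has no single-valued Lipschitzian localization is compact and has Hausdorff dimension less than $m$. The same holds for its projection $E$ to the parameter space.
- Near each $p_0\in\operatorname{int}V'\setminus E$ there are finitely many Lipschitzian functions $\sigma_1,\dots,\sigma_k$ with disjoint graphs such that
$$S(p)\cap U'=\{\sigma_1(p),\dots,\sigma_k(p)\}\cap U'.$$

*Proof. Step 1: coordinates on the graph.* We use the parameterization from [PR96]. Put $\lambda:=1/(2\rho)$, $\pi(p,x):=x+\lambda p$ and $\bar z:=\pi(\bar p,\bar x)$.

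By (3), $\langle p-q,x-y\rangle\ge-\rho\|x-y\|^2$ on $G$. Hence $\|\pi(p,x)-\pi(q,y)\|\ge\frac12\|x-y\|$, and $\pi$ is bi-Lipschitzian on $G$.

By (3) at $(\bar p,\bar x)$, a minimizer $x$ of $f+\frac1{2\lambda}\|\cdot-z\|^2$ over $U$ satisfies $\|x-\bar x\|\le4\|z-\bar z\|$. For $z$ near $\bar z$ it follows that $((z-x)/\lambda,x)\in G$. So $\pi(G)$ contains a ball $O$ centered at $\bar z$. We take $O$ so small that (6) and Proposition 1 apply to all points used below.

Let $F(z)$ be the $p$-component of $\pi^{-1}(z)$, and put $\mu:=\kappa+\lambda$. Then $F$ is Lipschitzian on $O$. Points at $d$-distance at most $t$ have $\pi$-images at distance at most $\mu t$.

*Step 2: almost affine implies injective.* Fix
$$0<\varepsilon<\min\{1/(4\mu),\ 1/(16\mu^2\rho)\}.$$
Suppose that $F$ differs by at most $\varepsilon s$ from an affine map, with linear part $J$, on a ball $\mathbb B(z_0,s)\subset O$. We claim that $F$ is injective on $\mathbb B(z_0,s/2)$.

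For each unit vector $w$, (6) gives $z\in\mathbb B(z_0,s)$ with $F(z)=F(z_0)+sw/\mu$. Hence $\|J^Tw\|\ge1/\mu-2\varepsilon\ge1/(2\mu)$. Since $J$ is square, $\|Ju\|\ge\|u\|/(2\mu)$ for all $u$. Thus two points of $\mathbb B(z_0,s)$ with the same value of $F$ are at most $4\mu\varepsilon s$ apart.

Now suppose that two distinct points of $\mathbb B(z_0,s/2)$ have the same value. Apply Proposition 1 with $r=s/(2\mu)$ and $\theta=\frac12$. Since $\pi(q,y)-\pi(q,y')=y-y'$, we obtain two points of $\mathbb B(z_0,s)$ with the same value which are at least $s/(4\mu\rho)$ apart. This contradicts the choice of $\varepsilon$ and proves the claim.

*Step 3: dimension.* We use the uniform affine approximation of Lipschitzian maps between finite-dimensional spaces [BJLPS99, Section 2]. It provides $\delta>0$, depending only on $m$, $\varepsilon$ and the Lipschitz constant of $F$, with the following property. Every ball of radius $R$ in $O$ contains a ball of radius $s\ge\delta R$ on which $F$ is within $\varepsilon s$ of an affine map.

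Choose $V'\subset V$ and $U'\subset U$ so that $\pi(G\cap(V'\times U'))$ lies in a cube inside $O$. The set $\Sigma$ is compact, because having a single-valued Lipschitzian localization is an open condition on the graph. By Step 2, every ball of radius $R$ in $O$ contains an open ball of radius $\delta R/2$ that misses $\pi(\Sigma)$.

Hence there is an integer $N\geq 2$ such that, whenever a cube in $O$ is divided into $N^m$ equal cubes, at least one of them misses $\pi(\Sigma)$. Iterating the division gives
$$\dim\pi(\Sigma)\le\frac{\log(N^m-1)}{\log N}<m.$$
Both $\Sigma$ and $E$ are Lipschitzian images of $\pi(\Sigma)$, which proves the first assertion.

If $p_0\in\operatorname{int}V'\setminus E$, then $S(p_0)\cap U'$ is compact and discrete, hence finite. Since $G$ is closed, the localizations at its points account for all of $S(p)\cap U'$ when $p$ is near $p_0$. $\square$

**Example 1.** In polar coordinates on $\mathbb R^2$, let $f=\frac12r^2\cos3\vartheta$. This monkey saddle is of the same type as the example in [KK02]. Its gradient is Lipschitzian and, in complex notation, equals
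$$re^{i\vartheta}\big(\cos3\vartheta-\tfrac32i\sin3\vartheta\big).$$
The modulus of the gradient is at least $r$, with equality at $\vartheta=0$. Its argument has $\vartheta$-derivative at most $-1$ and total increment $-4\pi$. Hence $S$ has the Aubin property around $(0,0)$, and $S(p)$ is a pair $\{x,-x\}$ for $p\ne0$.

Here $\omega(t)=2t$, and (5) holds with $\rho$ replaced by $\frac12$. The rate in Proposition 1 depends only on the constant in (5), so in terms of that constant Theorem 1 is sharp. Adding squares of further variables gives examples with $\dim\Sigma=m-2$. $\triangle$

## Ad (v) Local minimizers

**Theorem 3.** Assume that

- (P) holds;
- $\bar x$ is a local minimizer of $f-\langle\bar p,\cdot\rangle$;
- $S$ has the Aubin property around $(\bar p,\bar x)$ with constant $\kappa$.

Put $c:=1/(2+8\rho^2\kappa^2)$. Then either $S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$, or for every sufficiently small $R>0$ there is $x\in S(\bar p)$ with
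$$cR<\|x-\bar x\|\le R.$$

*Proof.* We may assume that $\bar p=0$, $\bar x=0$, $f(0)=0$ and $f\ge0$ on $U$. Let $R$ be so small that the $d$-ball of radius $R/\kappa$ around the origin lies in the interior of $V\times U$. Put $\delta:=cR$ and $r:=R/(2\kappa)$. Suppose that

$$S(0)\cap\mathbb B(0,R)\subset\mathbb B(0,\delta).\tag{11}$$

We show that the first alternative holds.

*Step 1: stationary values are small.* We claim that

$$\varphi(p,x)\le\rho\delta R\quad\text{for all }(p,x)\in G\text{ with }d((p,x),0)\le r.\tag{12}$$

Such points satisfy $\|x\|\le R/2$ and $\kappa\|p\|\le R/2$. Put $s:=\min\{1,\delta/(\kappa\|p\|)\}$, with $s=1$ if $p=0$.

We follow the solution while the tilt shrinks from $p$ to $sp$. Let $t_j:=1-j(1-s)/N$ for $j=0,\dots,N$. Starting from $x_0:=x$, use (6) to choose $x_j\in S(t_jp)$ with
$$\|x_{j+1}-x_j\|\le\kappa(1-s)\|p\|/N.$$
All these points lie in $\mathbb B(0,R)$. Using first $f(x_{j+1})\ge0$ and then (3) at $(t_jp,x_j)$, we get

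$$\frac{\varphi(t_{j+1}p,x_{j+1})}{t_{j+1}}\ \ge\ \frac{f(x_{j+1})}{t_j}-\langle p,x_{j+1}\rangle\ \ge\ \frac{\varphi(t_jp,x_j)}{t_j}-\frac{\rho}{2s}\|x_{j+1}-x_j\|^2.$$

Summation gives

$$\varphi(p,x)\le\frac{\varphi(sp,x_N)}s+\frac{\rho\kappa^2\|p\|^2}{2sN}.\tag{13}$$

By (6), there is a point of $S(0)$ within $\kappa s\|p\|\le\delta$ of $x_N$. Its norm is at most $\|x\|+\kappa\|p\|\le R$, and hence at most $\delta$ by (11). So $\|x_N\|\le2\delta$.

Now (3) with $z=0$ gives $\varphi(sp,x_N)\le\frac\rho2\|x_N\|^2\le2\rho\delta^2$. Letting $N\to\infty$ in (13), we obtain
$$\varphi(p,x)\le2\rho\delta^2/s=2\rho\delta\max\{\delta,\kappa\|p\|\}\le\rho\delta R.$$
This proves (12).

*Step 2: nonuniqueness produces large stationary values.* Suppose that the first alternative fails. Then for each $\varepsilon\in(0,r)$ there are points $(p,x)\ne(p,z)$ of $G$ at distance less than $\varepsilon$ from the origin. Order them so that $\varphi(p,x)\ge\varphi(p,z)$. Keep $z$ fixed and define on $G$
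$$e(q,y):=\varphi(q,y)+\langle q,z\rangle-f(z).$$
Then $e(p,x)\ge0$, and (3) gives $e(q,y)\le\frac\rho2\|z-y\|^2$.

Let $(q,y)$ be a point of $G$ within distance $r$ of the origin, with $y\ne z$. Move $q$ by $t$ in the direction $z-y$ and continue $y$ by (6). By (4), this increases $e$ by $t\|z-y\|+O(t^2)$.

One small step from $(p,x)$ thus makes $e$ positive, and we then apply Lemma 2 with radius $r-\varepsilon$. Together with (12) and $f(z)\ge0$, this yields

$$\frac{(r-\varepsilon)^2}{2\rho}\le\sup_{d((q,y),0)\le r}e(q,y)\le\rho cR^2+r\kappa\varepsilon.$$

Letting $\varepsilon\to0$ gives $c\ge1/(8\rho^2\kappa^2)$, which contradicts the definition of $c$. $\square$

**Corollary 3.** Let (P) hold and let $\bar x$ be a local minimizer of $f-\langle\bar p,\cdot\rangle$. The following are equivalent.

- $S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$.
- $S$ has the Aubin property around $(\bar p,\bar x)$ and is isolatedly calm there.
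- $S$ has the Aubin property around $(\bar p,\bar x)$, and $\bar x$ is isolated in $S(\bar p)$.

*Proof.* Each statement implies the next. The last implies the first by Theorem 3. $\square$

Thus the conjecture of [DMN14] holds at isolated stationary points, also in Hilbert spaces. A counterexample would need stationary points in *every* small shell of the fixed ratio $c$ around the minimizer.

**Example 2.** Local minimality cannot be omitted, by Example 1. Nor can the tilts be restricted to a subspace. The first variational example of [GO16b] is the stationarity system of
$$f(x)=\tfrac12x_1^2-\tfrac12x_2^2+\tfrac13x_2^3+\delta_\Gamma(x),\qquad\Gamma=\{x\mid 2|x_2|\le-x_1\},$$
under the tilts $(p,0)$. The origin is a strict local minimizer, and the solution map has the Aubin property and is isolatedly calm. Yet there are three nearby solutions for small $p<0$. $\triangle$

## Ad (vi) Testing single-valuedness under general parameterizations

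We return to (1) and use the notation (7).

**Theorem 4.** Let $H:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be continuously differentiable, $\bar x\in S_H(\bar p)$, and $A$ symmetric. Let $f$ satisfy (P) at $(-H(\bar p,\bar x),\bar x)$. Assume that

- (a) for every $v\in\mathbb R^n$, the inclusion $-Bv\in DT(\bar x,0)(u)$ has exactly one solution $u(v)$;
- (b) for every $v\ne0$, implication (8) holds with $u=u(v)$;
- (c) for every $v\ne0$, some neighborhood of $(u(v),-Bv)$ contains no two distinct points $(u',w)$, $(u'',w)$ of $\operatorname{gph}DT(\bar x,0)$.

Then $S_H$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$.

Conversely, let $T$ be proto-differentiable at $(\bar x,0)$. Suppose that $S_{\tilde H}$ has such a localization for every continuously differentiable $\tilde H$ with the same value and Jacobian as $H$ at $(\bar p,\bar x)$. Then (a)–(c) hold.

For the proof let $(\bar p,\bar x)=(0,0)$ and write $H(p,x)=H(0,0)+Bp+Ax+R(p,x)$. Then $R(0,0)=0$, $\nabla R(0,0)=0$, and

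$$x\in S_H(p)\iff -Bp-R(p,x)\in T(x).\tag{14}$$

Since $A$ is symmetric, $T$ is the subdifferential of $f+\langle H(0,0),\cdot\rangle+\frac12\langle A\cdot,\cdot\rangle$. This function satisfies (P) at the origin with the constant $\rho':=\rho+\|A\|$. So Proposition 1 applies to $T^{-1}$.

**Lemma 3.** Assume that $0\in D^*T((0,0);(u,w))(b)$ only for $b=0$. Then there are $\kappa,\varepsilon>0$ such that the following holds for $0<t<\varepsilon$.

- Every point of $\operatorname{gph}T^{-1}$ at distance less than $\varepsilon t$ from $t(w,u)$ is $\kappa$-regular.
- If $(y',x')\in\operatorname{gph}T^{-1}$ is at distance less than $\varepsilon t/2$ from $t(w,u)$ and $\|y-y'\|<\varepsilon t/4$, then some $x''\in T^{-1}(y)$ satisfies $\|x''-x'\|\le2\kappa\|y-y'\|$.

*Proof.* For suitable $\kappa$ and $\varepsilon$, all regular normals $(x^*,-b)$ to $\operatorname{gph}T$ at the points in question satisfy $\|b\|\le\frac\kappa2\|x^*\|$. Otherwise normalized normals would converge to a violation of the assumption. The region is open, so the same bound holds for limiting normals. By the Mordukhovich criterion [RW98, Theorem 9.40], $T^{-1}$ has the Aubin property with modulus at most $\kappa/2$ around each of these points. This gives the first assertion.

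For the second, minimize
$$\|\eta-y\|+\tfrac12d\big((\eta,\xi),(y',x')\big)$$
over the points $(\eta,\xi)\in\operatorname{gph}T^{-1}$ within distance $\varepsilon t$ of $t(w,u)$. This set is compact if $\varepsilon$ is small. A minimizer is within distance $2\|y-y'\|<\varepsilon t/2$ of $(y',x')$, so it is $\kappa$-regular. If $\eta\ne y$, a small move of $\eta$ towards $y$ would decrease the objective. Hence $\eta=y$, and we take $x'':=\xi$. $\square$

*Proof of Theorem 4. Sufficiency.* By (a), $u(0)=0$. So (a), (b) and Theorem A give the Aubin property. Suppose that there are $p_k\to0$ and distinct $x_k,x_k'\in S_H(p_k)$ tending to $0$.

By (14), every tangent direction $(v,u)$ of $\operatorname{gph}S_H$ at the origin satisfies $u=u(v)$. Since $u(0)=0$, both $\|x_k\|$ and $\|x'_k\|$ are $O(t_k)$, where $t_k:=\|p_k\|$. In particular $t_k>0$ for large $k$. Along a subsequence, $p_k/t_k\to v\ne0$, and both $x_k/t_k$ and $x'_k/t_k$ tend to $u:=u(v)$.

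Put $w:=-Bv$ and
$$y_k:=-Bp_k-R(p_k,x_k),\qquad y_k':=-Bp_k-R(p_k,x_k').$$
Then $y_k/t_k\to w$, $y'_k/t_k\to w$ and $\|y_k-y'_k\|=o(\|x_k-x_k'\|)$. Lemma 3 gives $x_k''\in T^{-1}(y_k)$ with $\|x''_k-x_k'\|=o(\|x_k-x'_k\|)$. Thus, for large $k$, the points $x_k$ and $x_k''$ are distinct elements of $T^{-1}(y_k)$.

Fix $\eta\in(0,\varepsilon)$ and apply Proposition 1 to this pair with $r=\eta t_k$. Divide by $t_k$ and pass to a subsequence. We obtain points $(u',w'),(u'',w')\in\operatorname{gph}DT(0,0)$ with
$$\|u'-u''\|\ge\frac{\eta}{2\rho'},\qquad\|u'-u\|,\ \|u''-u\|\le\kappa\eta,\qquad\|w'-w\|\le\eta.$$
Since $\eta$ is arbitrarily small, this contradicts (c).

*Necessity.* We may now choose the remainder $R$ in (14) freely, and we use the following construction. Let $t_k\searrow0$, let $z_k/t_k\to z\ne0$ in $\mathbb R^n\times\mathbb R^m$, let $r_k=o(t_k)$, and let $E_k\to0$ be matrices. Pass to a subsequence with $t_{k+1}/t_k\to0$, and fix a small $\eta>0$.

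Multiply $r_k+E_k(\cdot-z_k)$ by a cutoff which equals $1$ on $\mathbb B(t_kz,\eta t_k)$, vanishes outside $\mathbb B(t_kz,2\eta t_k)$ and has gradient $O(1/t_k)$. For large $k$ the supports are disjoint. The sum of these terms is a continuously differentiable map $R$ with $R(0)=0$ and $\nabla R(0)=0$. Two such constructions with different limits $z$ can be added, with disjoint supports.

(a) Let $\sigma$ be the localization of $S_H$. Any limit point of $\sigma(tv)/t$ as $t\searrow0$ solves the inclusion.

Let $u$ be any solution with $(v,u)\ne0$, and let $t_k\searrow0$ be given. Proto-differentiability provides $(x_k,y_k)\in\operatorname{gph}T$ with $(x_k,y_k)/t_k\to(u,-Bv)$. Prescribing
$$R(t_kv,x_k):=-t_kBv-y_k\tag{15}$$
makes $x_k$ a solution for the parameter $t_kv$. If $v=0$, this solution differs from the solution $0$. If $v\ne0$ and there are two solutions $u$, we prescribe (15) for both. In either case local uniqueness fails, a contradiction.

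(b) Suppose that (8) fails for some $v\neq0$. Then there are points $(x_k,y_k)$ as above and regular normals $(x_k^*,-b_k)$ to $\operatorname{gph}T$ at them, with $x_k^*\to0$ and $b_k\to b\ne0$. Prescribe (15) and choose $E_k=(E_k^p,E_k^x)\to0$ with
$$E_k^x=-\frac{b_k(x^*_k)^T}{\|b_k\|^2},\qquad q_k^*:=(B+E_k^p)^Tb_k\ne0.$$
Pulling the normal back through (14) shows that $(q^*_k,0)$ is a regular normal to the graph of the solution map at $(t_kv,x_k)$. The graph of a Lipschitzian function has no such normal.

(c) Suppose that distinct points $(u_j,w_j),(u'_j,w_j)$ of $\operatorname{gph}DT(0,0)$ converge to $(u(v),-Bv)$, with $v\ne0$. Fix a large $j$. Proto-differentiability gives points $t(u_j,w_j)+o(t)$ and $t(u_j',w_j)+o(t)$ of $\operatorname{gph}T$. By (b) and Lemma 3, a correction of size $o(t)$ makes their second components equal.

Choosing $t=t_j$ small enough, we obtain distinct points $(x_j,y_j),(x_j'',y_j)$ of $\operatorname{gph}T$ whose quotients by $t_j$ tend to $(u(v),-Bv)$. Prescribe (15) with $E_j=0$. Then $R$ is constant on a ball containing $(t_jv,x_j)$ and $(t_jv,x_j'')$. So both $x_j$ and $x''_j$ are solutions for the parameter $t_jv$, a contradiction. $\square$

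**Example 3.** Condition (c) cannot be omitted. Take $f$ from Example 1 and $H(p,x)=(-p^2,0)$ with $p\in\mathbb R$. Then $A=0$, $B=0$ and $u(v)=0$, and (a) and (b) hold. However, $S_H(p)=\{\pm(p^2,0)\}$. $\triangle$

## Ad (vii) Conclusion

1) For tilt-perturbed systems satisfying (P), the Aubin property forces any failure of local uniqueness to be visible at first order. In finite dimensions this confines the failure to a closed set of dimension less than $m$. At a minimizer which is an isolated stationary point, it does not occur.

2) Theorem 4 carries out the test proposed in [GO16b] for systems with a symmetric Jacobian. Under proto-differentiability at the reference point, no weaker sufficient condition can be formulated in terms of $f$ and the value and Jacobian of $H$.

3) We have not proved the conjecture of [DMN14] in full. What remains is to exclude the second alternative of Theorem 3. We also do not know whether the bound in Theorem 2 can be lowered to $m-2$, and we make no claim for nonsymmetric Jacobians.
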